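# Minimax limits for testing the added predictive value of an omics layer when the base layer is wider than the sample

Claude

*Autonomous unpublished manuscript*

## Abstract

**Motivation:** A basic question in multi-omics prediction is whether one layer of data predicts a phenotype beyond another layer with which it is correlated. Projecting out the base layer answers this question when that layer has fewer variables than there are individuals. When it has more, the projection removes all of the data.

**Results:** We determine the minimax limit in the second case, for jointly Gaussian data with arbitrary dense effects and an unknown covariance that obeys known eigenvalue bounds. Suppose that there are $n$ individuals, that the base layer has $p\ge\gamma_0n$ variables for a fixed $\gamma_0>1$, and that the tested layer has $q\le n^2$ variables. The smallest detectable reduction in prediction error is $(\sqrt q/n)^{\omega}$, up to powers of its own logarithm. The exponent $\omega\in(0,1)$ is an explicit ratio of elliptic integrals. It depends only on $p/n$ and on the fixed bound $\kappa>1$ for the condition number of the base layer. A randomized polynomial-time test attains the limit. In the same setting, the variance explained by one layer has minimax estimation rate $n^{-\omega/2}$ up to logarithms, so it cannot be estimated at the root-$n$ rate.

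## 1 Introduction

Linear mixed models (LMMs) predict a phenotype from similarity matrices computed on genomic regions or on whole omics layers (Speed and Balding, 2014; Wheeler *et al.*, 2014). Li *et al.* (2020) added an adaptive lasso penalty to a multi-kernel LMM so that the data decide which regions and layers are predictive. Layers are not independent, however. Methylation may appear predictive only because it reflects genotype. The quantity of interest is then the reduction in prediction error that one layer provides once the other is accounted for.

The inference of Li *et al.* assumes independent layer effects. For correlated effects they follow Zhao *et al.* (2018) and project one layer off the kernel principal components of the other. If the base layer has $p\ge n$ continuous variables, its linear kernel has full rank and the projected layer is zero. Such widths are common: their leukemia data contain 95 270 CpG sites and 4428 expression levels for 102 patients. This leaves open what any method could achieve in that setting.

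The existing theory covers neighboring cases. Without a base layer, a dense signal in $q$ variables is detectable when it explains a variance of order $\sqrt q/n$ (Ingster *et al.*, 2010; Verzelen and Villers, 2010; Zhong and Chen, 2011). Projection extends this rate to $p/n$ bounded below one. For wider base layers, root-$n$ inference is available under sparsity (Bradic *et al.*, 2022; Zhang and Zhang, 2014) or when the covariance is known (Chen *et al.*, 2024; Dicker, 2014).

For dense effects and unknown covariance, the closest results concern the variance explained by a single layer. Verzelen and Gassiat (2018) showed that it cannot be estimated consistently when $p$ is polynomially larger than $n$. Kong and Valiant (2018) replaced the inverse covariance by a polynomial, estimated each term without bias, and obtained upper and lower bounds on the sample size needed for a fixed accuracy. Their error bound contains a factor $k^{O(k)}$ at degree $k$. For $p$ proportional to $n$ it gives an error of $\exp(-c\log n/\log\log n)$, which is slower than every power of $n$. To our knowledge, the minimax exponent has not been identified for either problem.

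Under the Gaussian model and eigenvalue bounds of Section 2.1, we (i) determine the detection limit for an added layer up to logarithms, uniformly over $p\ge\gamma_0n$ and $q\le n^2$, (ii) give a test that attains it and (iii) deduce the minimax rate for explained variance. The test follows the polynomial strategy of Kong and Valiant, with a different polynomial and a variance bound that has the right exponential growth. The lower bound uses a prior on covariances whose posterior is exactly Gaussian. Both bounds reduce to the same problem of analytic continuation. Fractional exponents are classical in such problems (Demanet and Townsend, 2019; Trefethen, 2020), and Polyanskiy *et al.* (2017) used complex analysis to find minimax exponents for discrete data.

Section 2 gives the model, the test and the theorems, and Section 3 draws their consequences. The proofs are in the Appendix.

## 2 Materials and methods

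We first define the added value of a layer and the exponent $\omega$. We then describe the test and state its properties.

### 2.1 Added predictive value of a layer

We observe $n$ independent copies of $Z=(G,y,M)\sim N(0,\Gamma)$. Here $G\in\mathbb R^p$ is the base layer, $y\in\mathbb R$ is the phenotype and $M\in\mathbb R^q$ is the tested layer. Write $\Sigma=\Gamma_{GG}$. The partial covariance and the added predictive value are

$$
\theta=\Gamma_{My}-\Gamma_{MG}\Sigma^{-1}\Gamma_{Gy},\qquad
\Delta=\operatorname{Var}(y\mid G)-\operatorname{Var}(y\mid G,M)=\theta^T\operatorname{Cov}(M\mid G)^{-1}\theta .
$$

Fix $\kappa>1$, and let $\mathcal C$ be the set of covariances that satisfy

- **(C1)** $\kappa^{-1}I\preceq\Sigma\preceq I$;
- **(C2)** $\operatorname{Var}(y)\le1$ and $\operatorname{Cov}(M)\preceq I$;
- **(C3)** $\operatorname{Cov}(M\mid G)\succeq\kappa^{-1}I$.

No sparsity is assumed, and the dependence between the layers is otherwise arbitrary. On $\mathcal C$ we have $|\theta|^2\le\Delta\le\kappa|\theta|^2$. Let $\mathcal C_0\subset\mathcal C$ be the smaller set on which $\kappa^{-1}I\preceq\Gamma\preceq I$.

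The total error of a test at separation $\rho$ is

$$
\sup_{\Gamma\in\mathcal C:\ \Delta=0}P(\text{reject})+\sup_{\Gamma\in\mathcal C:\ \Delta\ge\rho}P(\text{accept}),
$$

where an empty supremum is zero. For fixed $\alpha\in(0,1)$, the detection limit $\Delta^*$ is the infimum of the $\rho$ at which some test has total error at most $\alpha$.

### 2.2 The exponent

For $p>n$ put

$$
\tau=\sqrt{n/p},\qquad s_\pm=(1\pm\tau)^2,\qquad \lambda=\frac1{\kappa-1}-\frac{\tau^2}{\kappa}>0 .
$$

The interval $[s_-,s_+]$ is the Marchenko–Pastur support for the $n\times n$ linear kernel of $p$ independent standardized variables. Define

$$
\Phi(s)=\int_{-\lambda}^{s}\frac{dx}{\sqrt{(x+\lambda)(s_--x)(s_+-x)}},\qquad
\boxed{\ \omega=\frac{\Phi(0)}{\Phi(s_-)}\ }. \tag{1}
$$

By the Schwarz–Christoffel formula, $\Phi$ maps the upper half-plane onto a rectangle $(0,\ell)\times(0,h)$. It sends $-\lambda,s_-,s_+,\infty$ to the corners $0,\ell,\ell+ih,ih$. Thus $\omega$ is the harmonic measure of $[s_-,s_+]$, seen from $0$, in the plane slit along $[s_-,s_+]$ and $(-\infty,-\lambda]$. We also use

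$$
R=e^{\pi\ell/h},\qquad \delta=q^{1/4}n^{-1/2},\qquad \Lambda=1+\omega\log(n/\sqrt q).
$$

### 2.3 Polynomial adjustment test

For a polynomial $f(t)=\sum_{j\le D}f_j(1-t)^j$, let

$$
\theta_f(\Gamma)=\Gamma_{My}-\Gamma_{MG}f(\Sigma)\Gamma_{Gy},\qquad F(\Gamma)=\theta_f^T\theta_f .
$$

The function $F$ is a linear combination of products of at most $m=2D+4$ factors. Each factor is one of $\Gamma_{My}$, $\Gamma_{MG}$, $I-\Sigma$, $\Gamma_{Gy}$ or a transpose of these. Replace $\Gamma$ by $Z_{i_j}Z_{i_j}^T$ in the $j$th factor, and average over all tuples of distinct individuals $(i_1,\dots,i_m)$. This gives an unbiased U-statistic $\hat F$, which depends on the two layers only through their linear kernels.

> **Algorithm 1. Test for the added value of $M$**
>
> 1. Set $k=\lfloor\log(1/\delta)/\log R\rfloor$ and $D=\lceil k\log R/\log(1/\tau)\rceil$.
> 2. Let $\psi_k(s)=\cosh(\pi k\Phi(s)/h)$ and $s(t)=\tau^2t-t/(1-t)$.
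> 3. Let $f$ be the Taylor polynomial of degree $D$, at $t=1$, of $t^{-1}\{1-\psi_k(s(t))/\psi_k(0)\}$.
> 4. Reject $\Delta=0$ if $\hat F>C_1\Lambda^7(\sqrt q/n)^\omega$.

Lemma 1 of the Appendix shows that the function in step 3 is analytic. The constant $C_1$ is chosen in Appendix A.2.

### 2.4 Theoretical results

Throughout, $\kappa>1$, $\gamma_0>1$ and $\alpha\in(0,1)$ are fixed. Positive constants $c,C,n_0$, and those implied by $\asymp$ and $O(\cdot)$, depend only on these three numbers.

**THEOREM 1.** *Let $n\ge n_0$, $p\ge\gamma_0n$ and $1\le q\le n^2$.*

a. *Algorithm 1 has total error at most $\alpha$ at separation $C\Lambda^{7}(\sqrt q/n)^\omega$.*

b. *Every test has total error greater than $\alpha$ at separation $c\Lambda^{-6}(\sqrt q/n)^\omega$, even if $\mathcal C$ is replaced by $\mathcal C_0$.*

c. *Given the coefficients of $f$, a randomized version of Algorithm 1 satisfies (a) and uses at most $n^C(p+q)$ arithmetic operations.*

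**THEOREM 2.** *Let $n\ge n_0$ and $p\ge\gamma_0n$, and suppose that only $(G,y)$ is observed. Let $\mathcal R$ be the minimax root mean squared error for $\operatorname{Var}(y\mid G)$ under (C1) and $\operatorname{Var}(y)\le1$. With $\Lambda=1+\omega\log n$,*

$$
c\Lambda^{-3}n^{-\omega/2}\le\mathcal R\le C\Lambda^{7/2}n^{-\omega/2}.
$$

*The same bounds hold for the explained variance $\operatorname{Var}(y)-\operatorname{Var}(y\mid G)$.*

In words, adjusting for a wide layer raises the classical rate $\sqrt q/n$ to the power $\omega$. Since $(\sqrt q/n)^\omega=e^{1-\Lambda}$, the two bounds in Theorem 1 differ only by a power of the logarithm of the rate itself.

The lower bound explains where the exponent comes from. Let $K$ be the linear kernel of the base layer. Under our prior, the tested layer has conditional mean proportional to $r(K)\mathbf y$, where $r$ is a rational function, and the added value is proportional to $r(0)^2$ up to constants. The data reveal $r$ only on the spectrum of $K$. When $p<n$, zero belongs to that spectrum, and projection reads off $r(0)$. When $p>n$, the value $r(0)$ must be extrapolated from $[s_-,s_+]$, while the eigenvalue bound only keeps the poles of $r$ to the left of $-\lambda$.

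## 3 Results

### 3.1 Base layers proportional to the sample size

Numerical evaluation of (1) gives the following values.

| $p/n$ | $\kappa$ | $\omega$ | Detection limit, up to logarithms |
|---|---|---|---|
| 2 | 2 | 0.78 | $(\sqrt q/n)^{0.78}$ |
| 4 | 4 | 0.49 | $(\sqrt q/n)^{0.49}$ |
| 10 | 10 | 0.26 | $(\sqrt q/n)^{0.26}$ |

For every fixed $p/n>1$ and $\kappa>1$ we have $0<\omega<1$. A polynomial rate is therefore always attainable, and the classical rate never is. The case $q=1$ is the test of a single regression coefficient adjusted for $p$ dense covariates. The smallest detectable coefficient is $n^{-\omega/2}$, up to logarithms.

### 3.2 Much wider base layers

By (A1) of the Appendix, $\omega\asymp1/\log(p/n)$. Theorem 1 shows that $\Delta^*\to0$ exactly when $\Lambda\to\infty$. This gives the following frontier.

**COROLLARY 1.** *Let $n\to\infty$ with $p\ge\gamma_0n$ and $q\le n^2$. Then $\Delta^*\to0$ if and only if*

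$$
\frac{\log(n^2/q)}{\log(p/n)}\to\infty .
$$

### 3.3 Known covariance of the base layer

**COROLLARY 2.** *In the setting of Theorem 1, suppose that $\Sigma$ is known and the other blocks of $\Gamma$ are unknown. Then $\Delta^*\le C(p/n)\sqrt q/n$.*

For $p\asymp n$ this is the classical rate. The polynomial loss in Section 3.1 thus disappears once the covariance within the base layer is known, even if the dependence between the layers remains unknown.

## 4 Discussion

We have found, up to logarithmic factors, how much predictive value a Gaussian omics layer must add before it can be detected in the presence of a wide, correlated base layer. The failure of kernel projection at $p\ge n$ does not make the question unanswerable. It does carry a polynomial cost when $p/n$ is a fixed number above one, and no method avoids that cost over $\mathcal C$.

These are worst-case statements over the effects. An LMM with independent isotropic random effects tests a narrower null hypothesis, and the lower bound does not apply to it. The least favorable models in Appendix A.3 violate that assumption by aligning the effects with a few low-variance directions of the base layer.

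The results have several limitations. The data are Gaussian, so the added value is linear. The test uses the bounds in (C1)–(C2) as known quantities. The powers of $\Lambda$ are not optimized, and the window $p/n\to1$ is not covered. Finally, the exponent in the running time may be large, and we have not studied the test in finite samples.

## Appendix

### A.1 Approximation lemmas

Substitute $x=s_--(s_-+\lambda)\sin^2\varphi$ in (1), and $x=s_-+4\tau\sin^2\varphi$ on $[s_-,s_+]$. This gives

$$
\ell=\int_0^{\pi/2}\frac{2\,d\varphi}{\sqrt{4\tau+(s_-+\lambda)\sin^2\varphi}},\qquad
h=\int_0^{\pi/2}\frac{2\,d\varphi}{\sqrt{s_-+\lambda+4\tau\sin^2\varphi}} .
$$

The value $\Phi(0)$ is the first integral taken over $[\varphi_0,\pi/2]$, where $\sin^2\varphi_0=s_-/(s_-+\lambda)$. Since $s_-\asymp1$ and $\lambda\asymp1$, the angle $\varphi_0$ stays away from $0$ and $\pi/2$. Hence $h\asymp1$, $\Phi(0)\asymp1$ and $\ell\asymp\log(1/\tau)$. As the first integrand is decreasing, we obtain

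$$
\log R\asymp\log(1/\tau)\asymp1/\omega,\qquad \omega\le1-c. \tag{A1}
$$

Now regard $\tau$ and $\lambda$ as free parameters. For small $\eta>0$, replace them by $\tau'=(1+\eta)\tau$ and $\lambda'=\lambda+\eta$, and mark the resulting quantities with primes. The integrands change by a factor $1+O(\eta)$ and $\varphi_0$ changes by $O(\eta)$. So (A1) persists, and

$$
\omega'=\omega(1+O(\eta)). \tag{A2}
$$

**LEMMA 1.** *For an integer $k\ge0$, let $\psi_k=\cosh(\pi k\Phi/h)$ and $\psi_k^*=\cosh(\pi k(\ell-\Phi)/h)$. Both are bounded in modulus by $R^k$. Moreover:*

a. *$\psi_k$ extends analytically to the Riemann sphere minus $[s_-,s_+]$. It satisfies $|\psi_k|\le1$ on $[-\infty,-\lambda]$ and $\psi_k(0)\ge R^{k\omega}/2$.*

b. *$\psi^*_k$ extends analytically to $\mathbb C\setminus(-\infty,-\lambda]$. It satisfies $|\psi^*_k|\le1$ on $[s_-,s_+]$ and $\psi^*_k(0)\ge R^{k(1-\omega)}/2$.*

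*Proof.* Both functions are real on the horizontal sides of the rectangle, because $k$ is an integer. The first is a real cosine on the left side, and the second is a real cosine on the right side. Schwarz reflection gives the extensions. The bound $R^k$ follows from $|\cosh z|\le\cosh(\operatorname{Re}z)$, and it makes the singularity of $\psi_k$ at infinity removable. The values at zero follow from $\Phi(0)=\omega\ell$. ∎

**LEMMA 2.** *The polynomial $f$ of Algorithm 1 satisfies*

$$
D\le C\Lambda,\qquad |f_j|\le C\delta^{\omega-1}\tau^{j+1},\qquad \sup_{1/\kappa\le t\le1}|1-tf(t)|\le C\delta^\omega .
$$

*Proof.* The bound on $D$ follows from (A1). The map

$$
s(t)=1+\tau^2+\tau^2(t-1)+(t-1)^{-1}
$$

sends the disc $|t-1|<1/\tau$ onto the sphere minus $[s_-,s_+]$. It sends $0$ to $0$ and $[1/\kappa,1]$ onto $[-\infty,-\lambda]$. The function $\tilde f$ in step 3 is therefore analytic in this disc, with $|t\tilde f(t)|\le3R^{k(1-\omega)}$.

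On the boundary circle $|t|\ge1/\tau-1$. The maximum principle and Cauchy's estimate then bound the $j$th Taylor coefficient by $CR^{k(1-\omega)}\tau^{j+1}$. Since $R^k\le1/\delta$, the second claim follows.

On $[1/\kappa,1]$ we have $|1-t\tilde f(t)|\le2R^{-k\omega}$. Truncation adds at most $CR^{k(1-\omega)}\tau^D\le CR^{-k\omega}$. Finally, $R^{-k\omega}\le R^\omega\delta^\omega\le C\delta^\omega$ by (A1). ∎

**LEMMA 3.** *Let $\eta=c_1/\Lambda$, with $c_1$ a sufficiently small constant. There is a function*

$$
r(s)=\sum_{j=1}^J\nu_j\frac{\lambda_j}{s+\lambda_j},\qquad J\le C\Lambda,\quad \lambda'\le\lambda_j<\infty,\quad \sum_j|\nu_j|\le1,
$$

*with real $\nu_j$, such that $|r|\le C\delta$ on $[s'_-,s'_+]$ and $r(0)\ge c\delta^\omega/\Lambda$.*

*Proof.* Use Lemma 1b with the primed parameters. Let $k\ge1$ be the least integer with $R'^k\ge1/\delta$, and put $g=\psi_k^*/R'^k$. Then $k\le C\Lambda$ and $|g|\le\delta$ on $[s'_-,s'_+]$. By (A1) and (A2), $g(0)\ge c\delta^{\omega'}\ge c\delta^\omega$, because $\eta\omega\log(1/\delta)\le1$.

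The function $g$ has a real limit $g(\infty)\in[-1,1]$. For $u\ge\lambda'$, the distance from $\Phi'(-u+i0)$ to the corner $ih'$ is at most

$$
\int_u^\infty\frac{dv}{v\sqrt{v-u}}=\frac{\pi}{\sqrt u},
$$

where $\Phi'$ denotes the map (1) with primed parameters. Hence $|\operatorname{Im}g(-u+i0)|\le Ck/\sqrt u$. Cauchy's formula gives

$$
g(s)=g(\infty)-\frac1\pi\int_{\lambda'}^\infty\frac{\operatorname{Im}g(-u+i0)}{s+u}\,du=\int_{[\lambda',\infty]}\frac{u}{s+u}\,d\nu(u).
$$

Here $\nu$ is a signed measure, with an atom at infinity, whose total variation is at most $Ck$. Divide $\nu$ by $Ck$.

It remains to discretize. With $s_0=1+\tau'^2$,

$$
\frac u{s+u}=\sum_{i\ge0}(s_0-s)^i\frac{u}{(s_0+u)^{i+1}} .
$$

On $[s'_-,s'_+]$ the ratio of this series is at most $2\tau'/(1+\tau'^2)$. By (A1), the first $I\le C\Lambda$ terms leave a remainder of at most $C\delta$, uniformly in $u$.

By Carathéodory's theorem, some signed measure with at most $I+2$ atoms and total variation at most one has the same total mass as $\nu$ and the same integrals of these $I$ terms. It has the same value at $s=0$, and it changes the values on $[s'_-,s'_+]$ by at most $C\delta$. An atom at infinity can be moved to a large finite point. This has no effect at $0$ and an arbitrarily small effect on $[s'_-,s'_+]$. ∎

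### A.2 Proof of Theorem 1a and 1c

The statistics are invariant under rotations of $G$, so we may take $\Sigma=\operatorname{diag}(t_1,\dots,t_p)$. Write $Z=Lz$, where $z$ is standard normal and its first $p$ coordinates are $\Sigma^{-1/2}G$. Let $\Pi$ be the projection onto these coordinates.

Let $H$ be a complex symmetric matrix whose entries on and above the diagonal are independent circular complex Gaussians, with $E|H_{ab}|^2=(1+\mathbf 1_{a=b})/n$. The next lemma combines the decomposition of Hoeffding (1948) with the isometry of Bargmann (1961).

**LEMMA 4.** *Let $F(\Gamma)=\mathcal F(\Gamma,\dots,\Gamma)$, where $\mathcal F$ is real and affine in each of its $m\le\sqrt n$ arguments. Let $\hat F$ be the corresponding U-statistic. Then*

$$
\operatorname{Var}\hat F\le2E\,|F(L(I+H)L^T)-F(\Gamma)|^2 .
$$

*Proof.* Write $F(\Gamma+LXL^T)=\sum_jF_j(X,\dots,X)$, with $F_j$ symmetric and $j$-linear. Put $\xi_i=z_iz_i^T-I$. Then $\hat F$ is the sum over $j$ of the averages of $F_j(\xi_{i_1},\dots,\xi_{i_j})$ over sets of $j$ individuals. Terms for different sets are uncorrelated.

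The entries of $\xi_i$ on and above the diagonal are uncorrelated, with variances $1+\mathbf 1_{a=b}$. Let $\|F_j\|$ be the Frobenius norm of $F_j$ in the corresponding standardized coordinates. Then

$$
\operatorname{Var}\hat F=\sum_{j\ge1}\binom nj^{-1}\|F_j\|^2,\qquad
E|F(L(I+H)L^T)-F(\Gamma)|^2=\sum_{j\ge1}\frac{j!}{n^j}\|F_j\|^2 .
$$

The ratio of the $j$th coefficients is at most 2 when $j^2\le n$. ∎

Define $P_m=H(\Pi H)^{m-1}$ for $m\ge1$.

**LEMMA 5.** *Let $e\in\{1,2\}$ and $m=m_1+\dots+m_e$, with all $m_j\ge1$ and $16m^4\le p$. For every real tensor $\Xi$ of order $2e$,*

$$
E\Big|\sum\Xi_{a_1b_1\dots a_eb_e}\prod_{j=1}^e(P_{m_j})_{a_jb_j}\Big|^2\le Cm^{5e}\,\tau^{-2(m-e)}\,n^{-e}\,\|\Xi\|_F^2 .
$$

*Proof.* The sum equals $\langle\mathcal T,H^{\otimes m}\rangle$, where $\mathcal T=\Xi\otimes\Pi^{\otimes(m-e)}$ is arranged on the $2m$ index slots. Call a pair of slots joined by $\Pi$ a link. By Wick's formula, the expectation is

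$$
n^{-m}\sum_\pi\langle\mathcal T,\pi\mathcal T\rangle,
$$

where $\pi$ permutes the $m$ copies of $H$ and may swap the two slots of each copy.

Suppose that $\pi$ fails to map exactly $i$ of the links to links. Cutting these links leaves $i+e$ chains. On each chain, $\pi$ is determined by the image of the first slot. There are thus at most $m^i(2m)^{i+e}$ such $\pi$.

Superimpose the links of $\mathcal T$ and $\pi\mathcal T$. Each closed loop contributes a factor $p$. There are $m-e-i$ loops of length two and at most $i/2$ longer ones. There are also $2e$ open strands. A strand that returns to the same copy of $\Xi$ takes a partial trace against $\Pi$, which multiplies the Frobenius norm by at most $\sqrt p$. The other strands join the two copies of $\Xi$ through $I$ or $\Pi$. Combining this count with the Cauchy–Schwarz bound $\|\mathcal T\|_F^2$ gives

$$
|\langle\mathcal T,\pi\mathcal T\rangle|\le\|\Xi\|_F^2\,p^{m-e}\min(1,p^{e-i/2}).
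$$

Since $2m^2/\sqrt p\le1/2$, we have $\sum_im^i(2m)^{i+e}\min(1,p^{e-i/2})\le Cm^{5e}$. ∎

**LEMMA 6.** *Assume $0\prec\Sigma\preceq I$ and (C2). Let $f$ have degree at most $D$, with $16(2D+4)^4\le n$ and $|f_j|\le A\tau^{j+1}$ for some $A\ge1$. Put $\sigma_f=(D+2)^{7/2}A\delta$. Then*

$$
\operatorname{sd}(\hat F)\le C(\sigma_f|\theta_f|+\sigma_f^2).
$$

*If $q=1$, the U-statistic for $\theta_f$ has standard deviation at most $C\sigma_f$.*

*Proof.* Write $y=l^Tz$ and $M=L_M^Tz$, so that $|l|\le1$ and $\|L_M\|\le1$. Let $\tilde\Sigma$ be the $G$-block of $\tilde\Gamma=L(I+H)L^T$. Padding $p\times p$ matrices with zeros, we have $\theta_f(\tilde\Gamma)=L_M^TT(H)\,l$, where

$$
T(H)=(I+H)-(I+H)\Sigma^{1/2}f(\tilde\Sigma)\Sigma^{1/2}(I+H).
$$

For polynomials in the independent entries of $H$, write $U\ll V$ if each coefficient of $U$ is bounded in modulus by the corresponding coefficient of $V$. For matrices the relation is entrywise. It is preserved by sums and products. It implies $E|U|^2\le E|V|^2$, because distinct monomials are orthogonal.

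Expand $\Sigma^{1/2}(I-\tilde\Sigma)^j\Sigma^{1/2}$ as a sum over index paths. The term $H_{a_0a_1}\cdots H_{a_{m-1}a_m}$ carries the weight

$$
(-1)^m\sum_{i_0+\dots+i_m=j-m}\ \prod_{b=0}^mt_{a_b}(1-t_{a_b})^{i_b}.
$$

Its modulus is at most one, since $\sum_{i\ge0}t(1-t)^i=1$. Therefore

$$
\Sigma^{1/2}f(\tilde\Sigma)\Sigma^{1/2}\ll\sum_{m=0}^D\Big(\sum_{j\ge m}|f_j|\Big)\Pi(H\Pi)^m\ll CA\sum_{m=0}^D\tau^{m+1}\Pi(H\Pi)^m .
$$

Multiplying by $I+H$ on both sides gives

$$
T(H)-T(0)\ll CA\sum_{m=1}^{D+2}\tau^{m-1}P_m .
$$

Put $\zeta=(T(H)-T(0))l$. Taking entrywise absolute values does not change Euclidean or Frobenius norms. Lemma 5 and the triangle inequality thus give, for every real vector $u$ and real matrix $Q$,

$$
\|u^T\zeta\|_{L^2}\le\frac{CA(D+2)^{7/2}|u|}{\sqrt n},\qquad
\|\zeta^TQ\zeta\|_{L^2}\le\frac{CA^2(D+2)^{7}\|Q\|_F}{n}.
$$

Now $\theta_f(\tilde\Gamma)-\theta_f=L_M^T\zeta$, and

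$$
F(\tilde\Gamma)-F(\Gamma)=2(L_M\theta_f)^T\zeta+\zeta^TL_ML_M^T\zeta,\qquad\|L_ML_M^T\|_F\le\sqrt q .
$$

Both claims follow from Lemma 4. ∎

*Proof of Theorem 1a.* We have

$$
\theta_f-\theta=\Gamma_{MG}\Sigma^{-1/2}\{I-\Sigma f(\Sigma)\}\Sigma^{-1/2}\Gamma_{Gy}.
$$

By (C2), both $\Gamma_{MG}\Sigma^{-1/2}$ and $\Sigma^{-1/2}\Gamma_{Gy}$ have norm at most one. Lemma 2 then gives $|\theta_f-\theta|\le C\delta^\omega$. Since $D\le C\log n$, Lemma 6 applies with $A=C\delta^{\omega-1}$. So for $\sigma=C\Lambda^{7/2}\delta^\omega$,

$$
|\theta_f-\theta|\le\sigma,\qquad E\hat F=|\theta_f|^2,\qquad\operatorname{sd}(\hat F)\le\sigma|\theta_f|+\sigma^2. \tag{A3}
$$

If $\Delta=0$, then $\hat F$ has mean at most $\sigma^2$ and standard deviation at most $2\sigma^2$. By Chebyshev's inequality, the rejection probability is at most $\alpha/2$ for a large enough $C_1$.

If $\Delta\ge\kappa(C_2+1)^2\sigma^2$ with $C_2\ge1$, then $|\theta_f|\ge C_2\sigma$. The mean of $\hat F$ is at least $C_2^2\sigma^2$, and its standard deviation is at most $2/C_2$ times the mean. For a large enough $C_2$, the acceptance probability is at most $\alpha/2$. ∎

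*Proof of Theorem 1c.* We use color coding (Alon *et al.*, 1995), as Hopkins and Steurer (2017) did for other polynomial statistics. Write $\hat F$ as the average of a symmetric kernel $\mathcal K(S)$ over sets $S$ of $m=2D+4$ individuals.

Color the individuals independently and uniformly with $m$ colors. Keep only the sets that contain every color, and divide by $m!/m^m\ge e^{-m}$. The result is unbiased for $\hat F$ given the data. Its second moment is at most $e^{2m}E\hat F^2$, because $E\,\mathcal K(S)\mathcal K(S')$ is the second moment of a conditional expectation and is thus nonnegative.

Averaging $\lceil ne^{2m}\rceil$ colorings adds at most $E\hat F^2/n$ to the variance, which does not affect the argument after (A3). For one coloring, each of the $(D+2)^2$ matrix products is summed by dynamic programming over subsets of colors, in $O(2^mn(p+q))$ operations. Since $m\le C\log n$, the claim follows. ∎

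### A.3 Proof of Theorem 1b

We use two standard facts about a $p\times N$ standard Gaussian matrix $\mathcal G$ with $N\le p$.

- Each of the bounds $s_{\max}(\mathcal G)\le\sqrt p+\sqrt N+x$ and $s_{\min}(\mathcal G)\ge\sqrt p-\sqrt N-x$ fails with probability at most $e^{-x^2/2}$ (Davidson and Szarek, 2001, Theorem II.13).
- For $S\succeq0$, $E\|S^{1/2}\mathcal G\|\le\sqrt{\operatorname{tr}S}+\sqrt{N\|S\|}$ (Halko *et al.*, 2011, Proposition 10.1).

Take $\eta$ and $r$ from Lemma 3, and put $\varepsilon=c_3/\Lambda$. Call $q$ *small* if $q\le c_2n/\Lambda^3$, and *large* otherwise. The constants $c_1,c_2,c_3$ are chosen sufficiently small, in that order.

Set $d=q$ for small $q$ and $d=0$ for large $q$, and let $N=J(d+1)$. For large $n$, both $\sqrt{N/n}$ and $\varepsilon$ are then as small a constant multiple of $\eta$ as we wish. Since $\Lambda\le1+\log n$, all $o(1)$ terms below are uniform in $p$ and $q$.

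**Step 1. A prior with a Gaussian posterior.** For $1\le j\le J$ and $0\le m\le d$, let $b_{jm}=(a_{jm},w_{jm})\in\mathbb R^{1+p}$. The first coordinates are fixed:

$$
a_{j0}=\varepsilon|\nu_j|^{1/2},\qquad a_{jm}=0\quad(m\ge1).
$$

Let $B$ and $W$ be the matrices with the $N$ columns $b_{jm}$ and $w_{jm}$. Under both hypotheses, draw $W$ from the proper density proportional to

$$
\det(I+BB^T)^{-n/2}\exp\Big(-\frac p2\sum_{j,m}\lambda_j|w_{jm}|^2\Big),
$$

and let $X=(y,G)\sim N(0,(I+BB^T)^{-1})$.

Write $\mathbf X=(\mathbf y,\mathbf G)$ for the matrix of $n$ observations and $K=\mathbf G\mathbf G^T/p$. The determinant in the prior cancels the one in the likelihood. The posterior of $W$ given $\mathbf X$ is therefore proportional to

$$
\prod_{j,m}\exp\Big(-\tfrac12|a_{jm}\mathbf y+\mathbf Gw_{jm}|^2-\tfrac p2\lambda_j|w_{jm}|^2\Big).
$$

So, given $\mathbf X$, the $w_{jm}$ are independent Gaussian vectors with covariance $S_j=(\mathbf G^T\mathbf G+p\lambda_jI)^{-1}$ and mean $-a_{jm}S_j\mathbf G^T\mathbf y$. It follows that

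$$
\mathbf Xb_{jm}\mid\mathbf X\sim N\big(a_{jm}\lambda_j(K+\lambda_jI)^{-1}\mathbf y,\ K(K+\lambda_jI)^{-1}\big).
$$

Define $v_m=\varepsilon\sum_j\operatorname{sgn}(\nu_j)|\nu_j|^{1/2}b_{jm}$. The $y$-coordinate of $v_0$ is $\varepsilon^2r(0)$, and that of every other $v_m$ is zero. Given $\mathbf X$, the vectors $\mathbf Xv_m$ are independent, with

$$
\mathbf Xv_0\sim N(\mu,\Omega),\quad \mathbf Xv_m\sim N(0,\Omega)\ \ (m\ge1),\qquad \mu=\varepsilon^2r(K)\mathbf y,\quad\Omega\preceq\varepsilon^2I. \tag{A4}
$$

**Step 2. The two hypotheses.** Let $M$ be $V^TX$ plus independent $N(0,I_q)$ noise. Let $O$ be an independent Haar orthogonal $q\times q$ matrix with first column $u$. Choose $V$ as follows.

| | Null | Alternative |
|---|---|---|
| small $q$ | $(v_1,v_2,\dots,v_q)$ | $(v_0,v_2,\dots,v_q)\,O^T$ |
| large $q$ | $0$ | $v_0u^T$ |

In all cases $\|V\|\le\varepsilon\|B\|$. The coefficient of $y$ in the regression of $M$ on $(y,G)$ is zero under the null and $\varepsilon^2r(0)u$ under the alternative. The vector $\theta$ equals this coefficient times $\operatorname{Var}(y\mid G)$.

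**Step 3. The covariances lie in $\mathcal C_0$.** We first show that, with probability $1-o(1)$,

$$
\|B\|^2\le\kappa-1-c\eta. \tag{A5}
$$

Given $W$, the rows $G_i$ are independent $N(0,\Sigma)$ vectors, where $0\preceq I-\Sigma\preceq I$ and $I-\Sigma$ has rank at most $N$. Let $S=(\mathbf G^T\mathbf G+p\lambda'I)^{-1}$ and $Q=\operatorname{tr}S$. Let $S^{(i)}$ be the same inverse with row $i$ removed, and put $x_i=G_i^TS^{(i)}G_i$. Taking the trace of $SS^{-1}$ and using the Sherman–Morrison formula gives

$$
1=\lambda'Q+\frac1p\sum_{i=1}^n\frac{x_i}{1+x_i}.
$$

Given $W$ and the other rows, $x_i$ has mean $\operatorname{tr}(S^{(i)}\Sigma)$ and variance at most $2/(p\lambda'^2)$. This mean differs from $Q$ by at most $(N+1)/(p\lambda')$. Hence

$$
\lambda'Q+\tau^2\frac Q{1+Q}=1+O(N/p)+O_P(p^{-1/2}).
$$

The left side is increasing in $Q$, with bounded slope. By the definition of $\lambda$, it equals $1+(\kappa-1)\eta$ at $Q=\kappa-1$. Thus $Q\le\kappa-1-c\eta$ with probability $1-o(1)$.

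Now condition on $\mathbf X$ instead. The centered columns of $W$ are independent Gaussians with covariances $S_j\preceq S$. Adding independent noise to raise each covariance to $S$ can only increase the expected norm. The second fact above and Gaussian concentration then give

$$
\|W-E(W\mid\mathbf X)\|\le\sqrt Q+C\sqrt{N/p}+O_P(p^{-1/2}).
$$

Also $\|S_j\mathbf G^T\|\le C/\sqrt p$, and $|\mathbf y|^2\le2n$ with probability $1-o(1)$. On that event $\|E(W\mid\mathbf X)\|\le C\varepsilon$. The first row of $B$ has norm at most $\varepsilon$. These bounds prove (A5).

On the event (A5), $\|V\|\le\varepsilon\sqrt\kappa$, and the eigenvalues of $\Gamma$ lie between

$$
(1+\varepsilon\sqrt\kappa)^{-2}(\kappa-c\eta)^{-1}\quad\text{and}\quad(1+\varepsilon\sqrt\kappa)^2 .
$$

Divide all variables by the constant $1+\varepsilon\sqrt\kappa$. For small $c_3$, the resulting covariance lies in $\mathcal C_0$. Under the null it has $\Delta=0$, and under the alternative

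$$
\Delta\ge|\theta|^2\ge\varepsilon^4r(0)^2/\kappa^2\ge c\Lambda^{-6}\delta^{2\omega}. \tag{A6}
$$

The rescaling does not affect total variation distances, so we omit it in the last step.

**Step 4. The hypotheses are indistinguishable.** The law of $\mathbf X$ is the same under both hypotheses. Given $W$, we have $\Sigma\preceq I$, and $\Sigma$ is the identity on a subspace of dimension $p-N$. The first fact above, with $x=\eta\sqrt n/2$, shows that the spectrum of $K$ lies in $[s'_-,s'_+]$ with probability $1-o(1)$.

Fix such an $\mathbf X$ with $|\mathbf y|^2\le2n$. By Lemma 3,

$$
|\mu|^2\le C\varepsilon^4\delta^2n=C\varepsilon^4\sqrt q .
$$

Let $\chi^2$ be the chi-square divergence of the alternative from the null for the $n\times q$ data matrix $\mathbf M$, given $\mathbf X$. Put $t=\langle u,\tilde u\rangle$, where $\tilde u$ is an independent copy of $u$.

For small $q$, (A4) shows that the null columns of $\mathbf M$ are independent $N(0,I+\Omega)$ vectors. This law is invariant under right rotations, so the alternative given $O$ is its shift by $\mu u^T$. Thus

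$$
1+\chi^2=E\exp\{t\,\mu^T(I+\Omega)^{-1}\mu\}\le E\exp(|\mu|^2|t|).
$$

For large $q$, the null is standard Gaussian noise, and the alternative adds $\xi u^T$ with $\xi\sim N(\mu,\Omega)$. With an independent copy $\tilde\xi$, Gaussian integration gives

$$
\begin{aligned}
1+\chi^2=Ee^{t\langle\xi,\tilde\xi\rangle}
&=E\big[\det(I-t^2\Omega^2)^{-1/2}\exp\{t\,\mu^T(I-t\Omega)^{-1}\mu\}\big]\\
&\le E\exp(n\varepsilon^4t^2+2|\mu|^2|t|),
\end{aligned}
$$

and here $n\varepsilon^4\le(c_3^4/c_2)\,q$.

Since $\sqrt q|t|\le1+qt^2$, both cases give $1+\chi^2\le E\exp\{\beta(1+qt^2)\}$, where $\beta\to0$ as $c_3\to0$. The even moments of $\sqrt q\,t$ are at most those of a standard normal variable, so $Ee^{qt^2/4}\le\sqrt2$. For $\beta\le1/4$, Jensen's inequality gives $1+\chi^2\le(4e)^\beta$.

For small $c_3$ and large $n$, the two marginal laws of the data are therefore within $(1-\alpha)/2$ in total variation. By Step 3, the two priors put mass $1-o(1)$ on null covariances in $\mathcal C_0$ and on covariances in $\mathcal C_0$ that satisfy (A6), respectively. Every test thus has total error at least $(1+\alpha)/2-o(1)>\alpha$. ∎

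### A.4 Proofs of Theorem 2 and Corollary 2

For the upper bound in Theorem 2, take $q=1$ and $M=y$, so that $\theta=\operatorname{Var}(y\mid G)$. Neither Lemma 6 nor the bias bound in (A3) uses (C3). The U-statistic for $\theta_f$ therefore has bias and standard deviation at most $C\Lambda^{7/2}n^{-\omega/2}$.

For the lower bound, take $q=1$ and $\Gamma\in\mathcal C_0$. Then

$$
\theta=\operatorname{Var}\big(\tfrac{y+M}2\mid G\big)-\operatorname{Var}\big(\tfrac{y-M}2\mid G\big),
$$

and both responses have variance at most one. An estimator of residual variance with worst-case root mean squared error $\mathcal R_1$ thus estimates $\theta$ with error at most $2\mathcal R_1$. By Markov's inequality, this yields a test with total error at most $\alpha$ at separation $C\mathcal R_1^2$. Theorem 1b gives $\mathcal R_1^2\ge c\Lambda^{-6}n^{-\omega}$.

The variance of $y$ can be estimated with error $O(n^{-1/2})$. This is negligible beside both bounds, because $\omega\le1-c$. The statement about explained variance follows. ∎

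For Corollary 2, replace $G$ by $\Sigma^{-1/2}G$ and take $f\equiv1$, so that $\theta_f=\theta$. Lemma 6 with $D=0$ and $A=1/\tau$ gives (A3) with $\sigma^2=C(p/n)\sqrt q/n$. The argument after (A3), with the threshold a large multiple of $\sigma^2$, completes the proof. ∎
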